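# Two-Sided Error Estimates for Online Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic gradient method for a quadratic potential in a Hilbert space, for which Smale and Yao proved a probabilistic upper bound. We show that with high probability the error is close to an explicit number, from above and from below. The deviation does not depend on the dimension, and its dependence on the condition number $\kappa$ cannot be improved. The estimate also holds when $n$ examples are reused in random order. In that case the mean square error carries the sharp factor $n+\kappa$, in place of the known $n\kappa$.

## 1 Introduction

Suppose that examples $(x_t,y_t)$ arrive one by one from a probability measure $\rho$, and that each is used for a single gradient step on
$$(f(x_t)-y_t)^2+\lambda\|f\|^2 ,$$
with $f$ in a Hilbert space. The resulting hypotheses $f_t$ approach the minimizer $f_\lambda^*$ of the expected loss. For independent examples, the main theorem of [Smale and Yao 2006] bounds $\|f_t-f^*_\lambda\|$ from above with confidence $1-\delta$, at the cost of a factor $\delta^{-1/2}$. Upper bounds with a logarithmic cost were found later; see [Yao 2010; Pillaud-Vivien, Rudi, and Bach 2018; Durmus et al. 2021].

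We keep the algorithm and its boundedness hypotheses, and locate the error from both sides. The estimate holds at every time, at every confidence level, and for all nonincreasing step sizes up to the inverse smoothness constant. We also relax independence: the examples may be drawn without replacement, in any number of passes over a finite sample. The target is then the solution of the *batch learning* problem.

Section 2 states Theorem A for Reproducing Kernel Hilbert Spaces (RKHS). Section 3 states the general Theorem B and deduces Theorem A from it. Theorem B is proved in Section 4 and compared with earlier work in Section 5. Section 6 shows by examples that the dependence on the condition number is sharp. Appendix A treats the step sizes, and Appendix B contains the probabilistic inequalities.

### 1.1 Notation

Let $\rho$ be a probability measure on a space $Z$. The examples $z_1,z_2,\dots$ are produced in one of two ways, indexed by $n\in\{2,3,\dots,\infty\}$.

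1) If $n=\infty$, they are independent with law $\rho$.

2) If $n<\infty$, then $\rho$ is uniform on a list of $n$ examples, in which repeated entries count as distinct. Time is cut into consecutive *passes* of length $n$. Each pass presents the list in a uniformly random order, independently of the other passes.

Hilbert spaces are real and separable, and $x\otimes x$ is the operator $w\mapsto\langle x,w\rangle x$. In a product of operators the index increases from right to left. For a random vector, $\|F\|_p=(\mathbb E\|F\|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants, which may change at each occurrence. For $\delta\in(0,1)$ we write $\ell=\log(2/\delta)$.

## 2 A Two-Sided Estimate in RKHS

Let $X$ be a closed subset of a Euclidean space and $Z=X\times[-M_\rho,M_\rho]$. Let $K$ be a Mercer kernel on $X$ with $C_K^2=\sup_xK(x,x)<\infty$, and let $\mathscr H_K$ be its RKHS. Put $K_x=K(x,\cdot)$ and $L_K=\int K_x\otimes K_x\,d\rho$. For $\lambda>0$, let $f_\lambda^*$ minimize $\int(f(x)-y)^2d\rho+\lambda\|f\|_K^2$. Starting from a fixed $f_1$, the algorithm is
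$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big).\tag{1}$$

Let $Q$ be the covariance operator of $(f_\lambda^*(x)-y)K_x$ under $\rho$. The estimate involves three numbers:
$$\alpha=\frac{\lambda}{\lambda+C_K^2},\qquad \mathscr D=\operatorname{tr}\big((L_K+\lambda I)^{-1}Q\big),\qquad \nu^2=\big\|(L_K+\lambda I)^{-1/2}Q(L_K+\lambda I)^{-1/2}\big\|.$$

**Theorem A.** *Let $\theta\in(0,1)$ and $\gamma_t=1/((\lambda+C_K^2)t^\theta)$. Let $t\ge2$ satisfy $\alpha t^{1-\theta}\ge4\log t$, and put*
$$\mathscr E_{init}(t)=\prod_{k=1}^t(1-\alpha k^{-\theta})\,\|f_1-f_\lambda^*\|_K\le e^{\frac{\alpha}{1-\theta}(1-(t+1)^{1-\theta})}\|f_1-f_\lambda^*\|_K .$$

*(1) If $n=\infty$, then with probability at least $1-\delta$,*
$$\left|\,\|f_{t+1}-f_\lambda^*\|_K-\sqrt{\frac{\gamma_t\mathscr D}{2}}\,\right|\le\mathscr E_{init}(t)+C\left(\nu\sqrt{\gamma_t\ell}+\frac{C_KM_\rho\gamma_t\ell}{\sqrt\alpha}+\frac{\sqrt{\gamma_t\mathscr D}}{\alpha t^{1-\theta}}\right).$$

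*(2) If $n<\infty$, then with probability at least $1-\delta$,*
$$\|f_{t+1}-f_\lambda^*\|_K\le\mathscr E_{init}(t)+C\,C_KM_\rho\,\gamma_t\left(\sqrt{n\ell}+\frac{\ell}{\sqrt\alpha}\right).$$

The restriction on $t$ only simplifies the formulas. Theorem B has no such restriction, and it is two-sided for every $n$.

*Remark 2.1.* Part (1) identifies the error with its exact constant. Suppose that the regression function $f_\rho$ lies in $\mathscr H_K$, that the conditional variance of $y$ is at least $\sigma_0^2>0$, and that $L_K$ has infinite rank. Then $\|f_\lambda^*\|_K\le\|f_\rho\|_K$ and
$$Q=\int(f_\lambda^*(x)-y)^2K_x\otimes K_x\,d\rho-\lambda^2f_\lambda^*\otimes f_\lambda^* .$$
Hence $\nu\le M_\rho+C_K\|f_\rho\|_K$, while
$$\mathscr D\ge\sigma_0^2\operatorname{tr}\big((L_K+\lambda I)^{-1}L_K\big)-\lambda\|f_\rho\|_K^2\to\infty\qquad(\lambda\to0).$$
Take $f_1=0$ and $\theta\ge1/2$, and let $t\to\infty$ and $\lambda\to0$ in any way such that $\alpha t^{1-\theta}\ge4\log t$. Then $\gamma_t/\alpha$ stays bounded and $\mathscr E_{init}(t)\le t^{-4}\|f_\rho\|_K$. Therefore
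$$\|f_{t+1}-f_\lambda^*\|_K\big/\sqrt{\gamma_t\mathscr D/2}\to1\quad\text{in probability.}$$

*Remark 2.2.* The October 2004 version of [Smale and Yao 2006] prints $2\alpha$ in the exponent of the initial error. Its proof gives $\alpha$, as above. The product in Theorem A is attained in the setting of Section 3 when $A(z)\equiv\mu_{\min}I$.

## 3 A Two-Sided Estimate in Hilbert Spaces

Let $W$ be a Hilbert space. Let $A(z)$ be a symmetric operator on $W$ and $B(z)\in W$, both measurable in $z$. From a fixed $w_1$ define
$$w_{t+1}=w_t-\gamma_t\big(A(z_t)w_t+B(z_t)\big).\tag{2}$$
The hypothesis on $A$ and $B$ is that of Smale and Yao.

**Finiteness Condition.** The function $B$ is bounded, and $\mu_{\min}I\le A(z)\le\mu_{\max}I$ for some $0<\mu_{\min}\le\mu_{\max}<\infty$.

Let $\hat A,\hat B$ be the means under $\rho$. Put $w^*=-\hat A^{-1}\hat B$ and $\alpha=\mu_{\min}/\mu_{\max}$. The noise $Y(z)=A(z)w^*+B(z)$ has mean zero. Set
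$$Q=\int Y\otimes Y\,d\rho,\qquad\sigma^2=\operatorname{tr}Q,\qquad M=\sup_z\|Y(z)\|,$$
$$\mathscr D=\operatorname{tr}(\hat A^{-1}Q),\qquad\nu^2=\|\hat A^{-1/2}Q\hat A^{-1/2}\|.$$

**Definition A.** Fix $t$. For $k\le t$ put
$$T_k=\gamma_k\prod_{i=k+1}^t(I-\gamma_i\hat A),\qquad c_k=\gamma_k\prod_{i=k+1}^t(1-\gamma_i\mu_{\min}).$$

1) The *linearized error* is $J_t=-\sum_{k\le t}T_kY(z_k)$. Its covariance is denoted by $\Gamma_t$, and $s_t^2=\operatorname{tr}\Gamma_t$, $v_t=\|\Gamma_t\|$.

2) The *remainder scales* are
$$R_t=\sigma\Big(\mu_{\max}\sum_{k\le t}\gamma_kc_k^2\Big)^{1/2},\qquad b_t=M\max_{k\le t}c_k .$$

The covariance is explicit. If $n=\infty$, then $\Gamma_t=\sum_kT_kQT_k$. If $n<\infty$, put $T_k=0$ for $k>t$, and let $\bar T_k$ be the average of the $T_i$ over the pass containing $k$. Then, by (13) below,
$$\Gamma_t=\frac n{n-1}\sum_k(T_k-\bar T_k)Q(T_k-\bar T_k)\le2\sum_kT_kQT_k.\tag{3}$$

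**Theorem B.** *Let the finiteness condition hold, let $n\in\{2,3,\dots,\infty\}$, and let $1/\mu_{\max}\ge\gamma_1\ge\gamma_2\ge\dots>0$. For $t\ge1$ put $\mathscr E_{init}(t)=\prod_{k\le t}(1-\gamma_k\mu_{\min})\|w_1-w^*\|$.*

*(1) For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have both*
$$\|w_{t+1}-w^*-J_t\|\le\mathscr E_{init}(t)+C(R_t+b_t)\ell$$
*and*
$$\big|\,\|w_{t+1}-w^*\|-s_t\big|\le\mathscr E_{init}(t)+C\big(\sqrt{v_t\ell}+(R_t+b_t)\ell\big).$$

*(2) In mean square,*
$$\big|\,(\mathbb E\|w_{t+1}-w^*\|^2)^{1/2}-s_t\big|\le\mathscr E_{init}(t)+CR_t .$$

For the usual step sizes these quantities have the following sizes. The proof is in Appendix A.

**Proposition 3.1.** *Let $\gamma_k=\gamma_1k^{-\theta}$ with $\theta\in[0,1)$ and $\gamma_1\le1/\mu_{\max}$. Suppose that $t\gamma_t\mu_{\min}\ge4\theta\log t$. Then*

*(1) $R_t\le C\gamma_t\sigma/\sqrt\alpha$ and $b_t\le2\gamma_tM$;*

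*(2) $v_t\le C\gamma_t\nu^2$ and $v_t\le s_t^2\le C\min\{\gamma_t\mathscr D,\ n\gamma_t^2\sigma^2\}$;*

*(3) if $n=\infty$,*
$$\Big|s_t^2-\frac{\gamma_t\mathscr D}2\Big|\le C\Big(\gamma_t\mu_{\max}+\frac1{t\gamma_t\mu_{\min}}\Big)\gamma_t\mathscr D .$$

*Remark 3.2.* For $n<\infty$ and these step sizes, we obtain
$$\mathbb E\|w_{t+1}-w^*\|^2\le2\mathscr E_{init}^2(t)+C\gamma_t^2\sigma^2\Big(n+\frac1\alpha\Big).\tag{4}$$
For a constant step this holds at every $t$. The operators $A(z)$ need not commute.

*Proof.* (Theorem A.) Equation (1) is (2) with $A(z)=K_x\otimes K_x+\lambda I$, $B(z)=-yK_x$, $\mu_{\min}=\lambda$ and $\mu_{\max}=\lambda+C_K^2$. Here $w^*=f_\lambda^*$, and $Y$ is $(f_\lambda^*(x)-y)K_x$ minus its mean. Comparing $f_\lambda^*$ with $0$ gives
$$\int(f_\lambda^*(x)-y)^2d\rho+\lambda\|f_\lambda^*\|_K^2\le M_\rho^2 .$$
Hence $\sigma\le C_KM_\rho$ and $M\le2C_KM_\rho(1+C_K/\sqrt\lambda)\le3C_KM_\rho/\sqrt\alpha$. Since $t\gamma_t\mu_{\min}=\alpha t^{1-\theta}$, Proposition 3.1 applies and gives $R_t+b_t\le C\,C_KM_\rho\gamma_t/\sqrt\alpha$. Part (2) now follows from Theorem B and Proposition 3.1(2).

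For part (1), Proposition 3.1(3) gives
$$\big|s_t-\sqrt{\gamma_t\mathscr D/2}\big|\le C\Big(\gamma_t\mu_{\max}+\frac1{\alpha t^{1-\theta}}\Big)\sqrt{\gamma_t\mathscr D}.$$
As $\mathscr D\le\sigma^2/\lambda$, we have $\gamma_t\mu_{\max}\sqrt{\gamma_t\mathscr D}\le\gamma_t\sigma/\sqrt\alpha$. Insert these bounds and $v_t\le C\gamma_t\nu^2$ in Theorem B. □

## 4 Proof of Theorem B

We work with a slightly more general recursion. For $1\le k\le t$, let symmetric operators $G_k(z)$ and vectors $\xi_k(z)$ satisfy
$$0\le G_k(z)\le\varepsilon_kI,\qquad1\ge\varepsilon_1\ge\dots\ge\varepsilon_t\ge0,\qquad\int\xi_k\,d\rho=0,\qquad\|\xi_k(z)\|\le b.\tag{5}$$
Put
$$\hat G_k=\int G_k\,d\rho,\qquad\sigma_k^2=\int\|\xi_k\|^2d\rho,\qquad a^2=\sum_k\sigma_k^2,\qquad R^2=\sum_k\varepsilon_k\sigma_k^2 .$$
Outside integrals, $G_k$ and $\xi_k$ stand for $G_k(z_k)$ and $\xi_k(z_k)$. Starting from $S_1=U_1=0$, define
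$$S_{k+1}=(I-G_k)S_k+\xi_k,\qquad U_{k+1}=(I-\hat G_k)U_k+\xi_k,\qquad H_k=S_k-U_k .$$
We write $S,U,H$ for the values at $k=t+1$.

**Lemma 4.1.** *Take $\varepsilon_k=\gamma_k\mu_{\max}$, $\xi_k(z)=-c_kY(z)$ and*
$$G_k(z)=\frac{\gamma_k(A(z)-\mu_{\min}I)}{1-\gamma_k\mu_{\min}}\qquad(G_k=0\text{ if }\alpha=1).$$
*Then (5) holds with $b=b_t$. Moreover $R=R_t$, $U=J_t$ and $\|w_{t+1}-w^*-S\|\le\mathscr E_{init}(t)$.*

*Proof.* Since $\gamma_k\mu_{\max}\le1$, we have $\mu_{\max}-\mu_{\min}\le\mu_{\max}(1-\gamma_k\mu_{\min})$, so $G_k\le\varepsilon_kI$. Next,
$$w_{k+1}-w^*=(1-\gamma_k\mu_{\min})(I-G_k)(w_k-w^*)-\gamma_kY(z_k).$$
Iterate this and collect the scalar factors. The same computation with $\hat A$ gives $U=J_t$. □

**Proposition 4.2.** *For every $n$ and every $p\ge2$, the following hold.*

*(1) Under (5), $\|H\|_2\le CR$.*

*(2) Under (5), $\|H\|_p\le Cp(R+b)$.*

*(3) Let $\varphi_k:Z\to W$ have mean zero and norm at most $b$. Put $F=\sum_{k\le t}\varphi_k(z_k)$, $s^2=\mathbb E\|F\|^2$ and $v=\|\mathbb E[F\otimes F]\|$. Then*
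$$\big\|\,\|F\|-s\,\big\|_p\le C(\sqrt{pv}+pb).$$

*Proof.* **(Theorem B.)** Part (2) follows from Lemma 4.1 and Proposition 4.2(1). For part (1), apply Proposition 4.2(2), and Proposition 4.2(3) with $\varphi_k=-T_kY$, noting that $\|T_k\|\le c_k$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Take $p=\max\{2,\ell\}\le3\ell$. □

### 4.1 Exchanging two examples

It suffices to prove Proposition 4.2 for finite $n$. Indeed, let $z_1,z_2,\dots$ be independent, let $n>t$, and let $\rho_n$ be uniform on $z_1,\dots,z_n$. Given $\rho_n$, the examples $z_1,\dots,z_t$ are drawn from it without replacement. Apply the finite case conditionally, after recentring $\xi_k$ and $\varphi_k$ under $\rho_n$; this at most doubles $b$.

Now let $n\to\infty$. By the strong law of large numbers, almost surely the recentring constants tend to zero and the empirical means of $G_k$ converge strongly to $\hat G_k$. The empirical values of $R,s,v$ converge boundedly to the true ones. Fatou's lemma gives the case $n=\infty$.

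From now on $n<\infty$ and $b>0$. By appending zero data we may assume that $t$ is a multiple of $n$. We often use that, for $0\le G\le\varepsilon I\le I$,
$$\|Gx\|^2\le\varepsilon\langle Gx,x\rangle,\qquad\|(I-G)x\|^2\le\|x\|^2-\langle Gx,x\rangle.\tag{6}$$

A *swap* is a pair $\tau=\{i,j\}$ of indices $i<j$ in one pass. A prime denotes a quantity recomputed after exchanging $z_i$ and $z_j$. This exchange preserves the law of the sample. Each index lies in $n-1$ swaps, so $\frac1n\sum_\tau\sum_{k\in\tau}x_k\le\sum_kx_k$ for $x_k\ge0$.

A *run* is a sequence $u_{k+1}=(I-G_k)u_k+\xi_k$ with deterministic $u_1$, for any data satisfying (5). Its step lengths are $d_k=\|u_{k+1}-u_k\|$. Both $(S_k)$ and $(U_k)$ are runs, the latter for the data $(\hat G_k,\xi_k)$.

Parts (1) and (2) of the next lemma are the exchange argument of [Nagaraj, Jain, and Netrapalli 2019; Sherman, Koren, and Mansour 2021]. Its use without a bound on the gradients follows [Liu 2026].

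**Lemma 4.3.** *Every run has the following properties.*

*(1) For each swap $\tau$, $\|u_k-u_k'\|\le\sum_{l\in\tau,\,l<k}(d_l+d_l')$.*

*(2) For each $k$ there is a vector $\tilde u_k$, distributed as $u_k$ and independent of $z_k$, such that the numbers $\eta_k=\|\tilde u_k-u_k\|_2$ satisfy*
$$\sum_k\eta_k^2\le4\sum_k\mathbb Ed_k^2,\qquad\sum_k\varepsilon_k\eta_k^2\le4\sum_k\varepsilon_k\mathbb Ed_k^2 .$$

*(3) For $l\le t$, $\ \big\|\mathbb Eu_{l+1}-\prod_{k\le l}(I-\hat G_k)u_1\big\|^2\le4\sum_k\varepsilon_k\mathbb Ed_k^2$.*

*Proof.* (1) At an index outside $\tau$, both runs apply the same nonexpansive map. At an index $l\in\tau$, their distance grows by at most $d_l+d_l'$.

(2) Choose $j$ uniformly in the pass containing $k$, independently of the sample. Let $\tilde u_k$ be $u_k$ recomputed after exchanging $z_j$ and $z_k$. Then $(\tilde u_k,z_k)$ has the law of $(u_k,z_j)$. Given the sample, $z_j$ has law $\rho$, which proves the claim on the distribution.

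If $j\ge k$, then $\tilde u_k=u_k$. So by (1), $\eta_k^2\le\frac4n\sum_i\mathbb Ed_i^2$, where $i<k$ ranges over the pass of $k$. Sum over $k$, using $\varepsilon_k\le\varepsilon_i$ for the second bound.

(3) By (2), $\mathbb Eu_{k+1}=(I-\hat G_k)\mathbb Eu_k+\beta_k$ with $\beta_k=\mathbb E[G_k(\tilde u_k-u_k)]$. Let $y_l$ be a unit vector and put $y_{k-1}=(I-\hat G_k)y_k$. By (6), $\sum_{k\le l}\langle\hat G_ky_k,y_k\rangle\le1$. The inner product of $y_l$ with the difference in question is
$$\sum_{k\le l}\langle y_k,\beta_k\rangle\le\sum_{k\le l}\langle\hat G_ky_k,y_k\rangle^{1/2}\sqrt{\varepsilon_k}\,\eta_k\le\Big(\sum_k\varepsilon_k\eta_k^2\Big)^{1/2}.\qquad\square$$

**Lemma 4.4.** *Let $D_k=\prod_{l=k+1}^t(I-G_l)-\prod_{l=k+1}^t(I-\hat G_l)$. For fixed $y\in W$ and $q\ge2$,*
$$\|D_ky\|_q\le C\sqrt{q\varepsilon_k}\,\|y\|.$$
*The same bound holds conditionally on $(z_i,z_j)$, for any swap $\{i,j\}$.*

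*Proof.* Let $\|y\|=1$. We may assume $0<q\varepsilon_k\le1$, since $\|D_k\|\le2$, and $D_k=0$ if $\varepsilon_k=0$. Consider the run from $y$ with no noise and with $G_1,\dots,G_k$ replaced by zero. Call its endpoint $u$. By (6), $d_l\le\varepsilon_k$ and $\sum_ld_l^2\le\varepsilon_k$.

Lemma 4.3(1) and the Poincaré inequality (15) give $\|u-\mathbb Eu\|_2\le C\sqrt{\varepsilon_k}$. The variable $g=\|u-\mathbb Eu\|+q\varepsilon_k$ satisfies $g'\le(1+4/q)g$. Lemma B.2, with $h_\tau=4\sum_{l\in\tau}d_l^2$, gives $\|g\|_q\le C\sqrt{q\varepsilon_k}$. Also $\|\mathbb ED_ky\|\le2\sqrt{\varepsilon_k}$ by Lemma 4.3(3). This proves the first claim.

A sample with prescribed values of $z_i,z_j$ is obtained from an unconditioned one by swapping those two entries into place, one after the other. This moves $u$ by at most $8\varepsilon_k$. □

### 4.2 Energy estimates

From here on, $d_k$ refers to the run $(S_k)$. Put
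$$e_k=\langle G_kS_k,S_k\rangle,\qquad m_k=\|G_kS_k\|.$$
Then $m_k^2\le\varepsilon_ke_k$ and $d_k\le m_k+\|\xi_k\|$. To *stop at $l$* means to replace $G_k$ and $\xi_k$ by zero for $k>l$.

**Lemma 4.5.** *We have*
$$\mathbb E\Big[\sum_k(d_k^2+e_k)+\max_k\|S_k\|^2\Big]\le Ca^2,\qquad\sum_k\varepsilon_k\mathbb E(d_k^2+e_k)\le CR^2,\qquad\max_k\|\mathbb ES_k\|\le CR .$$

*Proof.* Since $d_k^2\le\frac32e_k+3\|\xi_k\|^2$,
$$\|S_{k+1}\|^2-\|S_k\|^2=-2e_k+2\langle S_k,\xi_k\rangle+d_k^2\le-\tfrac12e_k+2\langle S_k,\xi_k\rangle+3\|\xi_k\|^2 .$$
Put $\bar d^{\,2}=\sum_k\mathbb Ed_k^2$. As $\mathbb E\langle\tilde S_k,\xi_k\rangle=0$, we have $\sum_k\mathbb E\langle S_k,\xi_k\rangle\le\sum_k\eta_k\sigma_k\le2a\bar d$. Therefore
$$\sum_k\mathbb Ee_k\le6a^2+8a\bar d,\qquad\bar d^{\,2}\le12a^2+12a\bar d .$$
It follows that $\sum_k\mathbb E(d_k^2+e_k)\le Ca^2$.

Apply this bound to the run stopped at $l$, multiply by $\varepsilon_l-\varepsilon_{l+1}$ (with $\varepsilon_{t+1}=0$), and sum over $l$. This gives the second claim. The third then follows from Lemma 4.3(3).

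It remains to bound the maximum. The bound just proved, applied to $(U_k)$, controls its step lengths and gives $\sum_k\mathbb E\langle\hat G_kU_k,U_k\rangle\le Ca^2$. For either run $u=S$ or $u=U$, the number $\|\hat G_k^{1/2}u_k\|_2=\|G_k^{1/2}\tilde u_k\|_2$ differs from $\|G_k^{1/2}u_k\|_2$ by at most the corresponding $\eta_k$. Hence, for both runs,
$$\sum_k\mathbb E\langle(G_k+\hat G_k)u_k,u_k\rangle\le Ca^2 .$$
From $H_{k+1}=H_k-G_kS_k+\hat G_kU_k$ and (6),
$$\|H_{k+1}\|^2-\|H_k\|^2\le2\langle(G_k+\hat G_k)S_k,U_k\rangle\le\langle(G_k+\hat G_k)S_k,S_k\rangle+\langle(G_k+\hat G_k)U_k,U_k\rangle .$$
So $\mathbb E\max_k\|H_k\|^2\le Ca^2$.

Finally, $\max_k\|U_k\|^2$ is a convex function of $(\xi_k)_k$. By Lemma B.3 we may bound its mean for independent examples, at the cost of a factor 4. We have
$$\|U_{l+1}\|^2\le\sum_{k\le l}\|\xi_k\|^2+2\sum_{k\le l}\langle(I-\hat G_k)U_k,\xi_k\rangle,$$
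and for independent examples the last sum is a martingale. The expected maximum of a martingale is at most $C$ times its expected square function [Davis 1970]. So $x^2=\mathbb E\max_k\|U_k\|^2$ satisfies $x^2\le a^2+Cax$, whence $x\le Ca$. □

The next lemma uses the notion of *type* defined in Appendix B.

**Lemma 4.6.** *For $p\ge2$, $\ \|S\|_p\le C\big(\sqrt p\,a+p(R+b)\big)$.*

*Proof.* Let $\mathcal I$ be a set of at most $\lceil n/2\rceil$ consecutive indices in one pass. Put $a_{\mathcal I}^2=\sum_{k\in\mathcal I}\sigma_k^2$, and consider
$$\sum_{k\in\mathcal I}\ \prod_{j\in\mathcal I,\,j>k}(I-G_j)\,\xi_k .\tag{7}$$
Reveal the examples of $\mathcal I$ backward in time. When $z_k$ is drawn, at least $n/2$ entries of the list remain. So $\xi_k$ has conditional second moment at most $2\sigma_k^2$, and its conditional mean has norm at most
$$\frac2n\Big\|\sum_{j\in\mathcal I,\,j>k}\xi_k(z_j)\Big\| .$$
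The martingale part of (7) has type $(Ca_{\mathcal I},Cb)$ by Lemma B.4(1),(3). The last displayed sum has type $(C\sqrt n\,\sigma_k,Cb)$ by Lemma B.4(4). By Lemma B.4(2), the total contribution of the conditional means has type $(Ca_{\mathcal I},Cb)$. Hence so does (7).

The $l$-th pass acts as a map $y\mapsto P_ly+F_l$ with $\|P_l\|\le1$. Let $a_l^2$ be the sum of the $\sigma_k^2$ over that pass. Splitting the pass into two halves shows that $F_l$ has type $(Ca_l,Cb)$. Let $y_l$ be the value of $S_k$ at the start of the pass, and put
$$\zeta_l=(P_l-\mathbb EP_l)\,\mathbb Ey_l+(F_l-\mathbb EF_l).$$
Then $y_{l+1}-\mathbb Ey_{l+1}=P_l(y_l-\mathbb Ey_l)+\zeta_l$. Thus $\zeta_l$ is the conditional expectation of $y_{l+1}-\mathbb Ey_{l+1}$ given the $l$-th pass. By (15), Jensen's inequality and Lemma 4.3(1), $\mathbb E\|\zeta_l\|^2$ is at most $C$ times the sum of the $\mathbb Ed_k^2$ over that pass.

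The first summand of $\zeta_l$ is bounded by $CR$, by Lemma 4.5. Its second moment is at most $C(\mathbb E\|\zeta_l\|^2+a_l^2)$. So $\zeta_l$ has type $(\tilde a_l,C(R+b))$ with $\sum_l\tilde a_l^2\le Ca^2$. Now
$$S-\mathbb ES=\sum_l\Big(\prod_{j>l}P_j\Big)\zeta_l$$
is a martingale sum when the passes are revealed backward. Apply Lemma B.4(3),(1) and add $\|\mathbb ES\|\le CR$. □

**Lemma 4.7.** *There is an absolute constant $c_0\in(0,1/6]$ such that the following holds when $p\ge2$ and $p\varepsilon_1\le c_0$. The variable*
$$N=\Big(p^2b^2+\max_k\|S_k\|^2+\sum_ke_k\Big)^{1/2}$$
*satisfies $\|N\|_p\le C(\sqrt p\,a+pb)$. For each swap $\tau$,*
$$|N-N'|\le3\sum_{k\in\tau}\big(m_k+\|\xi_k\|+m_k'+\|\xi_k'\|\big),\qquad N'\le\Big(1+\frac{28}p\Big)N.\tag{8}$$

*Proof.* Put $\Delta_k=S_k-S_k'$ and $\Delta=\sum_{k\in\tau}(d_k+d_k')$, so that $\max_k\|\Delta_k\|\le\Delta$. For $k\notin\tau$ we have $\Delta_{k+1}=(I-G_k)\Delta_k$. Telescoping with (6) gives $\sum_{k\notin\tau}\langle G_k\Delta_k,\Delta_k\rangle\le2\Delta^2$.

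Let $N_\circ$ be $N$ with the terms $e_k$, $k\in\tau$, omitted. The triangle inequality gives $|N_\circ-N_\circ'|\le\sqrt3\,\Delta$. Also
$$0\le N-N_\circ\le\sum_{k\in\tau}\frac{e_k}N\le\sum_{k\in\tau}m_k .$$
This proves the first inequality in (8).

Since $m_k\le\varepsilon_1N\le N/(6p)$ and $b\le N/p$, we get $|N-N'|\le(N+N')/p+12N/p$. This proves the second.

We have $\sum_km_k^2\le\varepsilon_1N^2$, and $\|\sum_k\|\xi_k\|^2\|_p\le C(a^2+pb^2)$ by Lemma B.4(4). Lemma 4.5 gives $\|N\|_2\le Ca+pb$. So Lemma B.2 yields
$$\|N\|_p\le C(\sqrt p\,a+pb)+C\sqrt{p\varepsilon_1}\,\|N\|_p ,$$
with $C$ independent of $c_0$. Choose $c_0$ so small that the last term can be absorbed. □

### 4.3 Proof of Proposition 4.2

(1) Fix a swap $\tau=\{i,j\}$. We have
$$S_{k+1}-S_{k+1}'=(I-G_k)(S_k-S_k')+(\xi_k-\xi_k')-(G_k-G_k')S_k' .$$
Iterate this and subtract the corresponding identity for $U$. The result is
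$$H-H'=\sum_{k\in\tau}\Big[D_k(\xi_k-\xi_k')-\prod_{l>k}(I-G_l)\,(G_k-G_k')S_k'\Big].$$
Here $S_i'=S_i$, so $\|(G_i-G_i')S_i'\|\le m_i+m_i'$. Moreover
$$\|(G_j-G_j')S_j'\|\le m_j+m_j'+\varepsilon_j\|S_j-S_j'\|,\qquad\|S_j-S_j'\|\le\|\xi_i-\xi_i'\|+m_i+m_i' .$$
Consequently
$$\|H-H'\|\le\sum_{k\in\tau}(\omega_{k,\tau}+2m_k+2m_k'),\qquad\omega_{k,\tau}=\|D_k(\xi_k-\xi_k')\|+\varepsilon_k\|\xi_k-\xi_k'\|\le6b.\tag{9}$$

Write $\omega_{k,\tau}^2=x_{k,\tau}y_{k,\tau}$, where $x_{k,\tau}=\varepsilon_k\|\xi_k-\xi_k'\|^2$. If $x_{k,\tau}=0$, then $\omega_{k,\tau}=0$ and we set $y_{k,\tau}=0$. The vector $\xi_k-\xi_k'$ depends only on $(z_i,z_j)$. So Lemma 4.4 gives
$$\mathbb E[\,y_{k,\tau}^q\mid z_i,z_j\,]\le(Cq)^q\qquad(q\ge1).\tag{10}$$
Put
$$\Omega=\frac1n\sum_\tau\sum_{k\in\tau}\omega_{k,\tau}^2,\qquad\Lambda=2\sum_k\varepsilon_k(\|\xi_k\|^2+\sigma_k^2).$$
Each pass contains the whole list, so $\frac1n\sum_\tau\sum_{k\in\tau}x_{k,\tau}\le\Lambda$. Hence $\mathbb E\Omega\le C\,\mathbb E\Lambda\le CR^2$. By (15), (9) and Lemma 4.5,
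$$\mathbb E\|H-\mathbb EH\|^2\le C\Big(\mathbb E\Omega+\sum_k\varepsilon_k\mathbb Ee_k\Big)\le CR^2 .$$
Since $\|\mathbb EH\|=\|\mathbb ES\|\le CR$, part (1) follows.

(2) Suppose first that $p\varepsilon_1\le c_0$. Lemma B.4(4) gives
$$\|\Lambda\|_p\le C(R^2+p\varepsilon_1b^2)\le C(R+b)^2 .$$
Let $q=p/2$. By Hölder's inequality, $\Omega^q\le\Lambda^{q-1}\frac1n\sum x_{k,\tau}y_{k,\tau}^q$. By the Cauchy–Schwarz inequality and (10),
$$\mathbb E\Omega^q\le(\mathbb E\Lambda^{2q-1})^{1/2}\Big(\mathbb E\frac1n\sum x_{k,\tau}y_{k,\tau}^{2q}\Big)^{1/2}\le(Cq)^q\big(\mathbb E\Lambda^{2q-1}\,\mathbb E\Lambda\big)^{1/2}\le(Cq\|\Lambda\|_p)^q .$$
Thus
$$\|\Omega+p\Lambda\|_{p/2}\le Cp(R+b)^2.\tag{11}$$

Let $N_l$ be the variable of Lemma 4.7 for the run stopped at $l$, and put
$$\bar N^2=\sum_l(\varepsilon_l-\varepsilon_{l+1})N_l^2 .$$
Then $\bar N^2\ge\sum_k\varepsilon_ke_k\ge\sum_km_k^2$. Also $\bar N^2\ge\varepsilon_k\|S_k\|^2$, so $m_k\le\sqrt{\varepsilon_1}\,\bar N\le\bar N/\sqrt p$. Lemma 4.7 gives $\bar N'\le(1+28/p)\bar N$ and
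$$\|\bar N\|_p^2\le C(pR^2+\varepsilon_1p^2b^2)\le Cp(R+b)^2.\tag{12}$$
In (8) for $N_l$, only the indices $k\le l$ contribute. Therefore
$$(\bar N-\bar N')^2\le\sum_l(\varepsilon_l-\varepsilon_{l+1})(N_l-N_l')^2\le C\sum_{k\in\tau}\varepsilon_k\big(m_k^2+\|\xi_k\|^2+m_k'^2+\|\xi_k'\|^2\big).$$

Now take $g=\|H\|+pb+\sqrt p\,\bar N$. By (9),
$$\|H-H'\|\le12b+\frac{4(\bar N+\bar N')}{\sqrt p}\le\frac{Cg}p ,$$
so $g'\le(1+C/p)g$. Since $p\varepsilon_k\le1$, we also have $(g-g')^2\le h_\tau+h_\tau'$ with
$$h_\tau=C\sum_{k\in\tau}\big(\omega_{k,\tau}^2+m_k^2+p\varepsilon_k\|\xi_k\|^2\big),\qquad\frac1n\sum_\tau h_\tau\le C(\Omega+\bar N^2+p\Lambda).$$
Part (1) and (12) give $\|g\|_2\le Cp(R+b)$. Lemma B.2, with (11) and (12), then gives $\|H\|_p\le\|g\|_p\le Cp(R+b)$.

In general, $H$ is linear in $(\xi_k)_k$. Split the noise into its early part, where $p\varepsilon_k>c_0$, and its late part.

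For the late part, both runs vanish during the early steps. We may therefore replace the early $G_k$ by zero and each $\varepsilon_k$ by $\min\{\varepsilon_k,c_0/p\}$. The case just treated then applies.

For the early part, $a^2\le pR^2/c_0$. Lemma 4.6, applied to each of the two runs, bounds $\|S\|_p+\|U\|_p$ by $Cp(R+b)$.

(3) Assume $s>0$, since otherwise $F=0$. Subtract from $\varphi_k$ the average of the functions $\varphi_l$ over its pass. This leaves $F$ unchanged, and afterwards $\|\varphi_k\|\le2b$ and the $\varphi_k$ sum to zero over each pass. For $k\ne l$ in one pass,
$$\mathbb E[\varphi_k(z_k)\otimes\varphi_l(z_l)]=-\frac1{n-1}\int\varphi_k\otimes\varphi_l\,d\rho .$$
Hence
$$\mathbb E[F\otimes F]=\frac n{n-1}\sum_k\int\varphi_k\otimes\varphi_k\,d\rho.\tag{13}$$

For a swap $\{i,j\}$ put $x=\varphi_i(z_i)+\varphi_j(z_j)$, so that $x'=\varphi_i(z_j)+\varphi_j(z_i)$. Since $F+x'=F'+x$,
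$$\|F'\|^2-\|F\|^2=\big(2\langle F,x'\rangle+\|x'\|^2\big)-\big(2\langle F',x\rangle+\|x\|^2\big).$$
Let $f=(\|F\|^2+s^2)^{1/2}$. Dividing by $f+f'$ gives $(f-f')^2\le h_\tau+h_\tau'$, where
$$h_\tau=\frac{16\langle F,x'\rangle^2+4\|x'\|^4}{f^2}.$$
By (13), for every sample,
$$\frac1n\sum_\tau\langle F,x'\rangle^2\le2v\|F\|^2,\qquad\frac1n\sum_\tau\|x'\|^4\le32b^2s^2 .$$
So $\frac1n\sum_\tau h_\tau\le C(v+b^2)$, and (15) gives $\operatorname{Var}f\le C(v+b^2)$.

As $|f-f'|\le8b$, Lemma B.2 applies to $|f-\mathbb Ef|+pb$. It gives $\|f-\mathbb Ef\|_p\le C(\sqrt{pv}+pb)$. Since $\mathbb Ef^2=2s^2$, we have $|\mathbb Ef-\sqrt2s|\le(\operatorname{Var}f)^{1/2}$. Finally,
$$\big|\,\|F\|-s\big|=|f-\sqrt2s|\,\frac{f+\sqrt2s}{\|F\|+s}\le3\,|f-\sqrt2s|.\qquad\square$$

## 5 Comparison with Earlier Results

**Independent examples.** For $\theta\in(1/2,1)$ and $\gamma_t=1/(\mu_{\max}t^\theta)$, [Smale and Yao 2006] bounds the sample error by
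$$\sqrt{\frac{C_\theta}\delta}\ \frac\sigma{\mu_{\max}}\ \alpha^{-\frac\theta{2(1-\theta)}}\,t^{-\theta/2}.$$
Exponential bounds appear in [Yao 2010] and, for varying $\lambda$, in [Tarrès and Yao 2014]. The closest result for algorithm (1) is the Bernstein bound of [Pillaud-Vivien, Rudi, and Bach 2018], which has order $\sigma\sqrt{\gamma_t\ell/\lambda}+M\gamma_t\ell$. Under the hypothesis of Proposition 3.1, Theorem B recovers that bound for $\ell\le t^\theta$. It also replaces $\sigma^2/\lambda$ by the smaller $\mathscr D$, removes $\ell$ from this leading term, and adds the matching lower bound.

The splitting of the error into $J_t$ and a remainder is due to [Aguech, Moulines, and Priouret 2000]. It was used in Hilbert spaces, in mean square, by [Dieuleveut and Bach 2016]. For $n=\infty$, Theorem B(2) is within reach of those methods.

High-probability bounds on the remainder are given in [Durmus et al. 2021; Durmus et al. 2022], for more general matrices that need not be symmetric. They concern constant steps in dimension $d$. Their stability estimate for $p$-th moments carries a factor $d^{1/p}$ and needs steps of order at most $\alpha/(p\mu_{\max})$. Theorem B involves no dimension and allows steps up to $1/\mu_{\max}$ at every confidence level. For independent summands, Proposition 4.2(3) can also be derived from the moment inequality for $U$-statistics of [Giné, Latała, and Zinn 2000].

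**Reused examples.** For smooth, strongly convex components and a constant step $\gamma\le1/\mu_{\max}$, [Mishchenko, Khaled, and Richtárik 2020] bounds the mean square sample error at the end of a pass by $C\gamma^2\sigma^2n/\alpha$. For quadratics, (4) replaces the product $n\cdot\alpha^{-1}$ by the sum $n+\alpha^{-1}$.

The rates of [Rajput, Gupta, and Papailiopoulos 2020; Ahn, Yun, and Sra 2020; Li 2026] are sharp in $n$ and in the number of passes. However, they need small steps or carry high powers of $1/\alpha$. [Safran and Shamir 2021] determines the dependence on $\alpha$ for the value of the potential, with commuting matrices in a fixed dimension. Large steps for general convex losses are treated in expectation in [Liu 2026; Chen and Zhang 2026]. The mean square error of the linearized model was computed for constant steps in [Ying et al. 2019]. We know of no earlier two-sided, dimension-free, high-probability estimate under this sampling.

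*Remark 5.1.* Like the theorem of Smale and Yao, our results concern the norm of $W$. They do not give sharp bounds for the value of the potential. We also do not claim that the factor $\ell$ multiplying $R_t$ is optimal.

## 6 Two Examples

Both examples use a constant step $\gamma$ and $w_1=w^*=0$. They show that the remainder $\gamma\sigma/\sqrt\alpha$ cannot be reduced in order, even though the other terms of Theorem B are present.

**Example 6.1.** *(Independent examples.)* Take the kernel $\langle x,x'\rangle$ on the unit sphere of $\mathbb R^{d+1}$, with basis $\mathbf e_0,\dots,\mathbf e_d$. Let $\lambda\le\gamma\le1/4$ and $d\ge1/\lambda$. With probability $1/2$, let $x=\mathbf e_0$ and let $y$ be a random sign. Otherwise let $y=0$ and $x=(\mathbf e_0\pm\mathbf e_j)/\sqrt2$, with the sign and $j\in\{1,\dots,d\}$ uniform.

Then $\sigma^2=1/2$, $M=1$ and $\mathscr D\le1$. Hence $s_t+\sqrt{v_t}+b_t\le C\sqrt\gamma$.

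Let $p_t$ and $q_t$ be the mean squares of the components of $w_t$ along $\mathbf e_0$ and orthogonal to it. Averaging over the signs removes the cross terms, and we obtain
$$p_{t+1}\ge(1-4\gamma)p_t+\frac{\gamma^2}2,\qquad q_{t+1}\ge\Big(1-2\gamma\lambda-\frac\gamma{2d}\Big)q_t+\frac{\gamma^2}8p_t .$$
So $\liminf p_t\ge\gamma/8$ and $\liminf q_t\ge\gamma^2/(192\lambda)$.

By Proposition 4.2, $\|w_t\|_4\le C\gamma/\sqrt\lambda$. The Paley–Zygmund inequality now shows that, for large $t$, $\|w_t\|\ge c\gamma\sigma/\sqrt\alpha$ with probability at least $c$. When $\lambda/\gamma\to0$, this dominates $s_t+\sqrt{v_t}+b_t$.

**Example 6.2.** *(Reused examples.)* Let $2\le n\le1/\alpha-1$ and $W=\mathbb R^2$. Choose $\phi$ with $\sin^2\phi=n\alpha/(2-2\alpha)\le1/2$, and put $u_\pm=(\cos\phi,\pm\sin\phi)$. Two entries of the list have
$$A=\mu_{\min}I+(\mu_{\max}-\mu_{\min})\,u_\pm\otimes u_\pm,\qquad B=\pm(M,0).$$
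The others have $A=\mu_{\min}I$ and $B=0$. Then $\sigma^2=2M^2/n$, so $s_t^2+b_t^2\le C\gamma^2\sigma^2n$.

A pass acts as $w\mapsto Pw+F$. Since the $Y(z_i)$ sum to zero over a pass, as $\gamma\to0$ we have
$$\mathbb EP=I-n\gamma\hat A+O(\gamma^2),$$
$$\mathbb EF=\gamma^2\sum_{i<j}\mathbb E[A(z_j)Y(z_i)]+O(\gamma^3)=-\frac{n\gamma^2}2\int AY\,d\rho+O(\gamma^3).$$
The mean at the ends of the passes therefore converges to
$$(I-\mathbb EP)^{-1}\mathbb EF=-\frac\gamma2\hat A^{-1}\int AY\,d\rho+O(\gamma^2)=-\frac{\gamma M\cot\phi}4\,(0,1)+O(\gamma^2).$$
A bias of this form was identified in [Gürbüzbalaban, Ozdaglar, and Parrilo 2021]. Here its leading term has squared norm at least $\gamma^2\sigma^2(1/\alpha-1)/32$. So the term $1/\alpha$ in (4) is necessary.

The term $n$ is necessary too. For any $n$ and $\alpha$, take $A\equiv\mu_{\min}I$ and any nonzero centred $B$, so that $w_{t+1}=J_t$. Let $t\equiv k\pmod n$ with $k=\lfloor n/2\rfloor$. In (3), the last pass contributes $(1+O(\gamma))\gamma^2\sigma^2k(n-k)/(n-1)$ to $s_t^2$, and $k(n-k)/(n-1)\ge n/4$.

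Thus, for every $n$ and $\alpha$, the factor $n+1/\alpha$ in (4) is optimal up to an absolute constant.

## Appendix A: Estimates for the Step Sizes

*Proof.* **(Proposition 3.1.)** For $k\ge t/2$ we have $\gamma_k\le2\gamma_t$. For $k<t/2$ we have $\gamma_k\le t^\theta\gamma_t\le\gamma_te^{t\gamma_t\mu_{\min}/4}$. In both cases,
$$\gamma_k\le2\gamma_te^{(t-k)\gamma_t\mu_{\min}/2}.$$
For $x\in[\mu_{\min},\mu_{\max}]$ put $\pi_k=\prod_{i=k+1}^t(1-\gamma_ix)$ and $T_k(x)=\gamma_k\pi_k$, so that $T_k=T_k(\hat A)$. Since $\pi_k\le e^{-(t-k)\gamma_tx}$,
$$T_k(x)\le2\gamma_te^{-(t-k)\gamma_tx/2},\qquad\sum_kT_k(x)^2\le\frac{8\gamma_t}x,\qquad\sum_k(t-k)T_k(x)^2\le\frac4{x^2}.\tag{14}$$

(1) We have $c_k=T_k(\mu_{\min})\le2\gamma_t$ and $\gamma_kc_k^2\le8\gamma_t^3e^{-(t-k)\gamma_t\mu_{\min}/2}$. Sum the geometric series.

(2) For every $n$, $\Gamma_t\le2\sum_kT_kQT_k$. Together with $Q\le\nu^2\hat A$ and (14), this gives $v_t\le16\gamma_t\nu^2$ and $s_t^2\le16\gamma_t\mathscr D$.

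Now let $n<\infty$. For $k<t$,
$$T_{k+1}(x)-T_k(x)=\gamma_k\gamma_{k+1}\pi_{k+1}\big(x-(\gamma_{k+1}^{-1}-\gamma_k^{-1})\big),$$
and $\gamma_{k+1}^{-1}-\gamma_k^{-1}$ is nonincreasing in $k$. So $T_k(x)$ first decreases and then increases. Extended by zero for $k>t$, it has total variation at most $6\gamma_t$. Hence $\sum_k(T_k(x)-\bar T_k(x))^2\le36n\gamma_t^2$, and (3) gives $s_t^2\le72n\gamma_t^2\sigma^2$.

(3) Sum the identity $\pi_k^2-\pi_{k-1}^2=(2\gamma_kx-\gamma_k^2x^2)\pi_k^2$ over $k$ and multiply by $\gamma_t$. This gives
$$2x\sum_kT_k(x)^2-\gamma_t=2x\sum_k\Big(1-\frac{\gamma_t}{\gamma_k}\Big)T_k(x)^2+\gamma_tx^2\sum_kT_k(x)^2-\gamma_t\pi_0^2 .$$
Here $0\le1-\gamma_t/\gamma_k\le(t-k)/t$ and $\pi_0^2\le1/(t\gamma_tx)$. By (14), the right side is at most $C\gamma_t\big(\gamma_tx+1/(t\gamma_tx)\big)$ in absolute value. Divide by $2x$, substitute $\hat A$ for $x$, and take the trace against $Q$. □

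## Appendix B: Inequalities for Random Permutations

Here $n<\infty$ and the sample consists of finitely many full passes. Swaps and primes are as in Section 4.1. Put $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$.

**Lemma B.1.** [Gao and Quastel 2003; Bobkov and Tetali 2006] *Every positive function $g$ of the sample satisfies*
$$\operatorname{Ent}g\le\frac Cn\sum_\tau\mathbb E\big[(g-g')(\log g-\log g')\big].$$

The cited result is the modified logarithmic Sobolev inequality for random transpositions, which is the case of one pass. Subadditivity of entropy extends it to independent passes. Linearizing at $g=1$ and summing over coordinates gives, for $W$-valued $F$, the Poincaré inequality
$$\mathbb E\|F-\mathbb EF\|^2\le\frac Cn\sum_\tau\mathbb E\|F-F'\|^2.\tag{15}$$

The next proof follows the method of [Aida and Stroock 1994]; see also [Adamczak, Polaczyk, and Strzelecki 2022].

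**Lemma B.2.** *Let $p\ge2$ and $g>0$. Suppose that, for every sample and every swap, $g'\le(1+C_1/p)g$ and $(g-g')^2\le h_\tau+h_\tau'$, where $h_\tau\ge0$. Put $V=\frac1n\sum_\tau h_\tau$. Then*
$$\|g\|_p^2\le\|g\|_2^2+Ce^{C_1}p\,\|V\|_{p/2}.$$

*Proof.* For $2\le q\le p$, the mean value theorem gives
$$(g^q-g'^q)(\log g^q-\log g'^q)\le q^2\,\frac{\max(g,g')^{q-1}}{\min(g,g')}(g-g')^2\le q^2e^{C_1}\big(g^{q-2}h_\tau+g'^{q-2}h_\tau'\big).$$
By Lemma B.1 and Hölder's inequality, $\operatorname{Ent}g^q\le Ce^{C_1}q^2\|g\|_q^{q-2}\|V\|_{p/2}$. Now integrate the identity $\frac d{dq}\|g\|_q^2=2q^{-2}\|g\|_q^{2-q}\operatorname{Ent}g^q$ from $2$ to $p$. □

The following is a variant of the comparison theorem of [Hoeffding 1963].

**Lemma B.3.** *Let $\varphi_k:Z\to W$ have mean zero, and let the $\tilde z_k$ be independent with law $\rho$. Put $\vartheta=1-(1-1/n)^{n-1}\ge1/2$. For every convex function $\Phi$,*
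$$\mathbb E\,\Phi\big((\varphi_k(z_k))_k\big)\le\mathbb E\,\Phi\big((\varphi_k(\tilde z_k)/\vartheta)_k\big).$$

*Proof.* In each pass, independently of everything else, partition the positions according to the coincidences among $n$ independent uniform draws from the list. Choose a uniform leader in each block. Let $\tilde z_k$ be the example at the leader of the block containing $k$. These variables are independent with law $\rho$.

Position $k$ is its own leader with probability $q=1-(1-1/n)^n$, which is the expected number of blocks divided by $n$. The other positions are equally likely to be its leader. Since $\varphi_k$ sums to zero over the list,
$$\mathbb E[\varphi_k(\tilde z_k)\mid(z_l)_l]=\Big(q-\frac{1-q}{n-1}\Big)\varphi_k(z_k)=\vartheta\,\varphi_k(z_k).$$
Apply Jensen's inequality. □

Say that a random vector $F$ has *type $(a,b)$* if
$$\mathbb E\cosh(r\|F\|)\le e^{r^2a^2}\qquad\text{for all }r\ge0\text{ with }rb\le1 .$$
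The type scales linearly with $F$. It passes to $\mathbb EF$ and to any variable of smaller norm. Part (3) below uses the argument of [Pinelis 1994].

**Lemma B.4.**

*(1) If $\|F\|\le b$ and $\mathbb E\|F\|^2\le a^2$, then $F$ has type $(a,b)$. If $F$ has type $(a,b)$, then $\mathbb E\|F\|^2\le2a^2$ and $\|F\|_p\le2(a\sqrt p+bp)$ for $p\ge2$.*

*(2) Let $F_k$ have type $(a_k,b)$, and let the weights $\vartheta_k\ge0$ have sum at most 1. Then $\sum\vartheta_k\|F_k\|$ has type $((\sum\vartheta_ka_k^2)^{1/2},b)$.*

*(3) Let $F_k$ be martingale differences, conditionally of type $(a_k,b)$ with deterministic $a_k$. Then $\sum F_k$ has type $((2\sum a_k^2)^{1/2},\sqrt2\,b)$.*

*(4) Let $\varphi_k$ have mean zero, with $\|\varphi_k\|\le b$ and $\sum\int\|\varphi_k\|^2d\rho\le a^2$. Then $\sum\varphi_k(z_k)$ has type $(Ca,Cb)$. In particular, for functions $0\le\chi_k\le\beta$ and $p\ge2$,*
$$\Big\|\sum_k\chi_k(z_k)\Big\|_p\le C\Big(\sum_k\int\chi_k\,d\rho+p\beta\Big).$$

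*Proof.* (1) The first claim follows from $\cosh x\le1+x^2$ on $[0,1]$. For the second moment, let $r\to0$. For the $p$-th moment, use $x^p\le2(p/(er))^p\cosh(rx)$ with $r=p/(a\sqrt p+bp)$.

(2) Use the convexity of $\log\cosh$ and Hölder's inequality.

(3) The second derivative of $u\mapsto\cosh\|x+uy\|$ at $u\ge0$ is at most $\|y\|^2e^{u\|y\|}\cosh\|x\|$. So, for fixed $x$ and centred $y$, Taylor's formula gives
$$\mathbb E\cosh\|x+y\|\le\cosh\|x\|\;\mathbb E\big(e^{\|y\|}-\|y\|\big)\le\cosh\|x\|\;\mathbb E\cosh(\sqrt2\|y\|).$$
Apply this conditionally to each difference in turn.

(4) The first claim follows from Lemma B.3, (1) and (3). For the second, centre the $\chi_k$ and use $\int\chi_k^2d\rho\le\beta\int\chi_k\,d\rho$. □
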